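\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,theorem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Fc{\mathcal{F}}
\def\Mc{\mathcal{M}}
\def\Kc{\mathcal{K}}
\def\Uc{\mathcal{U}}
\def\tb{\bar\theta}
\def\ep{\hfill$\Box$}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Adversarial Training Without Smoothness:\\ When Its Continuous-time Approximation Holds and When It Fails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At a fixed attack radius, adversarial training is stochastic gradient descent on a nonsmooth loss, and its iterates slide along the kinks of that loss. This paper establishes its approximation by a stochastic differential equation (SDE). For every definable smooth model, after a generic regularizer is added, training and the SDE can be coupled from any initialization within $o(\sqrt\eta)$, where $\eta$ is the learning rate and $\sqrt\eta$ is the scale of the fluctuations. If the kinks can be straightened, no regularizer is needed and the error has the optimal order $\eta\log(1/\eta)$. Two examples show the limits of these results. For a convex loss with tangent kinks, the fluctuations are not determined by the ratio of learning rate to batch size. For a single ReLU neuron, every approximation determined by this ratio makes an error of order one on an open set of data and initializations.
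\end{abstract}

\section{Introduction}

Neural networks can be fooled by small changes to their inputs \cite{szegedy}. The standard defense is adversarial training \cite{madry}: each training loss is replaced by its maximum over a set of perturbations, and the result is minimized by stochastic gradient descent (SGD). To understand how the learning rate $\eta$ and the batch size $B$ affect this procedure, Gu, Guo and Li \cite{ggl} approximate it by a stochastic differential equation (SDE). They assume a $C^3$ loss and an attack made of $K$ ascent steps of size $\eta$. The perturbation then has size $O(K\eta)$ and vanishes in the limit.

In practice the radius of the attack is fixed. The loss is then a maximum, and it has kinks where two attacks tie. These kinks have measure zero, but the gradient flow can reach them in finite time, slide along them and their intersections, and leave them again. During sliding the iterates keep jumping across the kink, so the drift and the noise covariance are discontinuous on the scale of a single step. Moment matching, on which the SDE approximation of \cite{ggl} rests, breaks down. The same happens for the hinge loss, for the conditional value-at-risk in the portfolio problem of \cite{ggl}, and for ReLU networks.

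Does the SDE still describe training in this situation? If so, how accurately, and for how long?

\paragraph{Our work}
The iterates fluctuate around the gradient flow on the scale $\sqrt\eta$, so an SDE is informative only if its error is $o(\sqrt\eta)$. We prove the following, with no nondegeneracy assumption on the noise.
\begin{itemize}
\item Take any smooth model and compact perturbation set that are definable in an o-minimal structure, and any finite data set. After a generic and arbitrarily small regularizer is added, adversarial training and its SDE can be coupled within $o(\sqrt\eta)$ along the whole trajectory, from every initialization (Theorem \ref{thm:generic}).
\item If the kinks can be straightened by local changes of coordinates, no regularizer is needed and the error is $O(\eta\log(1/\eta))$, which is optimal. The concave kinks of ReLU networks are allowed if they are crossed transversally (Theorem \ref{thm:flat}). For convex piecewise linear losses, the error on $[0,T]$ is $O(\eta\log(T/\eta))$ uniformly in $T$ (Theorem \ref{thm:poly}).
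\item The approximation is false in general (Theorem \ref{thm:fail}). Two runs with the same ratio $\eta/B$, and thus the same SDE, can differ in law at order $\sqrt\eta$ for a convex loss. For one ReLU neuron they can differ at order one, and this persists when the data and the initialization are perturbed.
\end{itemize}

\paragraph{Related works}
SDE approximations of SGD for smooth losses are developed in \cite{lte}; \cite{lma} relates them to the rule of scaling $\eta$ linearly with $B$; \cite{liwang} makes them uniform in time under strong convexity; and \cite{keslin} gives strong Gaussian approximations around a minimizer. For adversarial training, \cite{ggl} treats vanishing perturbations and \cite{sabelli} a high-dimensional limit.

For nonsmooth losses, SGD is known to approach the solution set of a differential inclusion \cite{bhs05,bhs22}, with error of order $\sqrt\eta$ under a one-sided Lipschitz condition \cite{gast}. Fluctuations have been identified near a fixed minimizer \cite{duchi,ddj24,flamand}. We know of no earlier approximation below the scale $\sqrt\eta$ for subgradient trajectories that enter and leave general kinks.

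Several of our tools are borrowed. Lemma \ref{lem:strata} is from \cite{bhs24}. The idea of following the projection of the iterates onto a kink is from \cite{bhs24,ddj}. Combining a strong approximation of the noise with a Lipschitz solution map goes back to \cite{kurtz,mm}. The stability behind Theorem \ref{thm:flat} is known in polyhedral form, as the perceptron cycling theorem \cite{block}, the Lipschitz continuity of Skorokhod maps \cite{di,kv}, and the bounded sensitivity of piecewise linear gradient flows \cite{stg}. Lemma \ref{lem:norm} is a version of the adapted norms in \cite{di,kv}. Here the kinks are curved, and the noise is itself discontinuous across them.

\paragraph{Organization}
Section \ref{sec:setting} defines the algorithm and the SDE. Section \ref{sec:approx} states the approximation theorems. Section \ref{sec:compare} compares smooth and nonsmooth training and gives the counterexamples. Section \ref{sec:port} treats long horizons and robust portfolio selection. Section \ref{sec:proof} contains the proofs.

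\paragraph{Notations}
\begin{itemize}
\item $|\cdot|$ is the Euclidean norm. Constants $c,C>0$ do not depend on $\eta$ and may change from line to line.
\item $\partial f$ is the Clarke subdifferential, and $\partial_\rho f(\theta)=\conv\bigcup_{|y-\theta|\le\rho}\partial f(y)$.
\item $f$ is weakly convex, with constant $\Lambda$, if $f+\frac\Lambda2|\cdot|^2$ is convex.
\item For an embedded manifold $M$, $P_z$ and $P_z^\perp$ are the projections onto its tangent and normal spaces at $z$, $\nabla_M$ is the gradient along $M$, and $\pi$ is the local nearest-point projection onto $M$.
\end{itemize}

\section{Problem Setting}\label{sec:setting}

Given data $x_1,\dots,x_N$, a compact perturbation set $\Delta$ and a loss $L$, adversarial training minimizes
\begin{equation}\label{eq:loss}
f(\theta)=\frac1N\sum_{i=1}^Nf_i(\theta),\qquad f_i(\theta)=\max_{\delta\in\Delta}L(\theta,x_i+\delta),\qquad\theta\in\R^d.
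\end{equation}
Labels are regarded as unperturbed coordinates of $x_i$. At step $k$ the algorithm draws indices $i_{k1},\dots,i_{kB}$ independently and uniformly, and sets
\begin{equation}\label{eq:sgd}
\theta_{k+1}=\theta_k-\frac\eta B\sum_{j=1}^Bg_{i_{kj}}(\theta_k),
\end{equation}
where $g_i$ is a measurable selection of $\partial f_i$. For smooth $L$, the gradient $\nabla_\theta L$ at a worst-case perturbation is such a selection. Our results concern \eqref{eq:sgd} for locally Lipschitz $f_i$, whether or not they have the form \eqref{eq:loss}. The batch size is fixed as $\eta\to0$.

The gradient flow is
\begin{equation}\label{eq:flow}
\frac{d\tb}{dt}\in-F(\tb),\qquad F=\frac1N\sum_i\partial f_i,\qquad\tb(0)=\theta_0.
\end{equation}
With independent Brownian motions $W^1,\dots,W^N$, the SDE is
\begin{equation}\label{eq:sde}
d\Theta_t=-\sum_iG^i_t\,dA^i_t,\qquad A^i_t=\frac tN+\sqrt{\frac\eta{BN}}\Big(W^i_t-\frac1N\sum_jW^j_t\Big),\qquad\Theta_0=\theta_0.
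\end{equation}
For smooth losses and $G^i_t=\nabla f_i(\Theta_t)$, this is the usual SDE. Its drift is $-\nabla f$, and its diffusion matrix is $\eta/B$ times the covariance of the sample gradients.

In general, a \emph{solution} of \eqref{eq:sde} is any weak solution with progressively measurable $G^i_t\in\partial_\eta f_i(\Theta_t)$. This includes every solution driven by exact subgradients. It also includes the strong solution obtained by mollifying the $f_i$ at any scale up to $\eta$, so solutions exist. The theorems hold for every choice of solution. A \emph{coupling} means that the batches are drawn, with their correct law, on an extension of the probability space of that solution.

We fix a solution $\tb$ of \eqref{eq:flow} on $[0,T]$. Only a neighborhood of its trajectory matters. After multiplying by a nonnegative smooth cutoff, we may therefore take the $f_i$ to be globally Lipschitz, and globally weakly convex if they are locally so.

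\section{Continuous-time Approximation}\label{sec:approx}

\paragraph{Assumptions}
The first approximation theorem needs only the following.

\begin{Assumption}\label{ass:tame}
The $f_i$ are locally weakly convex and definable in a common o-minimal structure.
\end{Assumption}

See \cite{vdd} for definability. Assumption \ref{ass:tame} holds for \eqref{eq:loss} whenever $L$ is $C^2$ and definable and $\Delta$ is definable. This covers networks of any depth with sigmoid, tanh or softplus activations, the square and cross-entropy losses, and all $\ell_p$ attacks. The inner problem need not be concave, and its maximizers may be degenerate or infinite in number. Under Assumption \ref{ass:tame} we have $F=\partial f$, and the distance between two solutions of the flow grows at most by the factor $e^{\Lambda t}$.

\subsection{First Step: Where the Flow Spends Its Time}

We begin by dividing the parameter space into smooth pieces.

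\begin{Lemma}[\cite{bhs24}]\label{lem:strata}
Under Assumption \ref{ass:tame}, $\R^d$ has a finite partition into definable embedded $C^{d+3}$ manifolds, called strata, on each of which every $f_i$ is $C^{d+3}$. Every point of a stratum $M$ has a neighborhood $\Uc$ and a constant $C$ such that
\begin{equation}\label{eq:verdier}
|P_zg-\nabla_Mf_i(z)|\le C|y-z|\qquad\text{for } z\in M\cap\Uc,\ y\in\Uc,\ g\in\partial f_i(y).
\end{equation}
\end{Lemma}

This is the reinforced projection formula of \cite{bhs24}, stated there for one locally Lipschitz definable function. Inequality \eqref{eq:verdier} passes to submanifolds of $M$, so a common refinement works for all $i$. The same strata work after a polynomial is added to the $f_i$.

\begin{Definition}
A point $z$ of a stratum $M$ is sharp if $0$ lies in the interior of $P_z^\perp\partial f(z)$, relative to the normal space of $M$ at $z$.
\end{Definition}

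At a sharp point the loss pushes back towards $M$ from every side. Every point of an open stratum is sharp. The flow has to pass through other points, for instance when it leaves a kink, but generically it spends no time there.

\begin{Lemma}\label{lem:generic}
Under Assumption \ref{ass:tame}, the following holds for Lebesgue almost every polynomial $h$ of degree at most $d+1$. For the losses $f_i+h$, every solution of \eqref{eq:flow}, from every initial point, is at a sharp point at almost every time.
\end{Lemma}

\subsection{Second Step: Fluctuations Along a Kink}

Let $X_k$ stand for either $\theta_k$ or $\Theta_{k\eta}$, and put $U_k=X_k-\tb(k\eta)$. Let $\eta/N+\omega^i_k$ be the weight of sample $i$ in step $k$. This weight is $\frac\eta B\#\{j:i_{kj}=i\}$ for the algorithm and $A^i_{(k+1)\eta}-A^i_{k\eta}$ for the SDE. In both cases the vectors $\omega_k$ are independent and centered, and their covariance is the same.

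\begin{Lemma}\label{lem:window}
Under Assumption \ref{ass:tame}, suppose that $\tb(t_0)\in M$ is sharp and $t_0<T$. Then there is $t_1>t_0$ with the following properties. The flow stays in $M$ on $[t_0,t_1]$. For $t_0<s<t<t_1$, $m=\lfloor s/\eta\rfloor$ and $n=\lfloor t/\eta\rfloor$,
\begin{align}
&\eta\sum_{k=m}^{n-1}\E\dist(X_k,M)=O(\eta),\label{eq:pin}\\
&U_n=\Phi(t,s)P_{\tb(s)}U_m-\sum_{k=m}^{n-1}\sum_i\omega^i_k\,\Phi(t,k\eta)\nabla_Mf_i(\tb(k\eta))+o(\sqrt\eta)\quad\text{in }L^2.\label{eq:expand}
\end{align}
Here $\Phi$ is the linearization along $\tb$ of the flow of $-\nabla_Mf\circ\pi$. The operator norm of $\Phi(t,s)P_{\tb(s)}$ is at most $e^{\Lambda(t-s)}$.
\end{Lemma}

\subsection{Third Step: Error of Approximation}

Lemma \ref{lem:window} says nothing about the moments at which the flow changes stratum, and there may be infinitely many of them. Weak convexity lets us avoid analyzing them. A set of times of measure $\gamma$ adds only $O(\gamma\eta)$ to the mean squared distance between the two processes, whatever the singularities are.

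\begin{Theorem}[Approximation]\label{thm:generic}
Under Assumption \ref{ass:tame}, suppose that $\tb(t)$ is sharp for almost every $t\in[0,T]$. Then there are couplings of \eqref{eq:sgd} and \eqref{eq:sde} such that
\[
\eta^{-1/2}\max_{k\le T/\eta}|\theta_k-\Theta_{k\eta}|\longrightarrow0\quad\text{in probability as }\eta\to0.
\]
In particular, for almost every polynomial $h$ of degree at most $d+1$, this conclusion holds for the losses $f_i+h$, for every $\theta_0$ and $B$, and for every $T$ up to which the flow exists.
\end{Theorem}

\subsection{Optimal Error Bound for Flat Kinks}

Theorem \ref{thm:generic} gives no rate. We obtain the optimal one from a condition on the shape of the kinks. Assumption \ref{ass:tame} and sharpness are not used in this subsection.

\begin{Definition}\label{def:flat}
The kinks are flat at $z$ if there are a $C^2$ diffeomorphism $\Psi$ from a neighborhood of $z$ onto a ball centered at $\Psi(z)=0$, and finitely many hyperplanes $n_l^\perp$, such that each $f_i\circ\Psi^{-1}$ agrees on each cell of this arrangement with a $C^2$ function on the ball. Put $\psi_l=\ip{n_l}{\Psi}$. The point $z$ is regular if the kinks are flat at $z$ and one of the following holds.
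\begin{enumerate}
\item All $f_i$ are weakly convex near $z$.
\item For some $l$, all $f_i$ are locally weakly convex on $\{\psi_l\ne0\}$, and $\ip{\nabla\psi_l(z)}{g}\ne0$ for all $g\in F(z)$.
\end{enumerate}
\end{Definition}

Here are three examples.
\begin{itemize}
\item For linear models under $\ell_\infty$ or $\ell_1$ attacks, with the logistic, hinge or square loss, every point is regular.
\item For a smooth model, suppose that $f_i=\max_a\varphi_{ia}$ near $z$, with finitely many $C^2$ branches that tie at $z$. Then $z$ is regular if the gradients of the differences $\varphi_{ia}-\varphi_{i1}$, over all $i$ and $a\ge2$, are linearly independent. These differences serve as coordinates.
\item For a two-layer ReLU network with a smooth loss and no attack, the kinks are always flat. Case 2 allows the flow to cross a concave one.
\end{itemize}

In the Euclidean norm, each jump across a kink can add $\eta^2$ to the squared distance between two trajectories. These errors sum to a distance of order $\sqrt\eta$. The following norm removes them.

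\begin{Lemma}\label{lem:norm}
Let $\Mc\subset\R^d$ be a finite set of unit vectors. For $S\subset\Mc$, let $r(S)$ be its rank and $Q_S$ the projection onto $S^\perp$. Let $s\in(0,1]$ satisfy $s\le|Q_Sm|$ whenever $m\in\Mc$ and $Q_Sm\ne0$. Put $b_0=0$, $b_r=(s^2/16)^{d-r}$ for $1\le r\le d$, and
\[
V(D)=\max_{S\subset\Mc}\,(1+b_{r(S)})|Q_SD|^2 .
\]
Then $|D|^2\le V(D)\le2|D|^2$. If $S$ attains the maximum, then $\ip{Q_SD}{m}\ge0$ for every $m\in\Mc$ with $\ip Dm>-\frac16s\sqrt{b_1}\,|D|$.
\end{Lemma}

It follows that evaluating the subgradients at a distance $\rho$ from the current point changes the trajectory by $O(\rho)$, where weak convexity alone gives $O(\sqrt\rho)$.

\begin{Lemma}\label{lem:stable}
Suppose that $\tb(t)$ is regular for all $t\in[0,T]$. There are $\kappa\in(0,\frac1{2N})$ and $C$ with the following property. Let $0\le\rho\le\kappa$, and let $a_i(t)$ be measurable with $|a_i(t)-1/N|\le\kappa$. If $y$ and $y'$ solve
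\begin{equation}\label{eq:incl}
\frac{dy}{dt}\in-\sum_ia_i(t)\,\partial_\rho f_i(y),\qquad y(0)=\theta_0,
\end{equation}
then $|y(t)-y'(t)|\le C\rho$ for as long as $t\le T$ and both have stayed within $\kappa$ of $\tb$.
\end{Lemma}

The SDE is not of the form \eqref{eq:incl}, because its weights $dA^i$ are not positive. We show that both processes nevertheless lie within $O(\rho)$ of solutions of \eqref{eq:incl} with the same weights, for $\rho$ of order $\eta\log(1/\eta)$.

\begin{Theorem}[Optimal rate]\label{thm:flat}
Suppose that $\tb(t)$ is regular for all $t\in[0,T]$. Then for all small $\eta$ there is a coupling of \eqref{eq:sgd} and \eqref{eq:sde} such that
\[
\P\Big(\max_{k\le T/\eta}|\theta_k-\Theta_{k\eta}|>C\eta\log(1/\eta)\Big)\le\eta.
\]
\end{Theorem}

The rate cannot be improved even for $f_\pm(\theta)=\pm\theta$. Over $n=\lfloor c\log(1/\eta)\rfloor$ steps the algorithm moves by at most $n\eta$. For small $c$, the Brownian motion $\Theta$ moves by more than $2n\eta$ with probability at least $\sqrt\eta$. With probability tending to one this happens in one of the $\lfloor T/(n\eta)\rfloor$ disjoint blocks, and then the error is at least $n\eta/2$.

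\begin{Remark}
The constants depend on the dimension and on the angles between the kinks. For \eqref{eq:loss}, both theorems assume that the inner maximization is solved exactly. They do not cover an attack that stops at a suboptimal local maximum.
\end{Remark}

\section{Comparison Between Smooth and Nonsmooth Training}\label{sec:compare}

\subsection{SGD and Adversarial Training}

In \cite{ggl}, the attack changes the drift of the SDE and leaves its noise unchanged. At a fixed radius there is a further effect. By \eqref{eq:pin}, the fluctuations normal to a sharp kink have order $\eta$ in place of $\sqrt\eta$. By \eqref{eq:expand}, only the tangential part of the gradient noise survives.

For example, take $L(\theta,x)=(\theta-x)^2/2$, the data $\{-1,0,1\}$ and $\theta_0=0$. Without an attack, the variance of the iterates approaches $\eta/(3B)$ to leading order. With $\Delta=[-\epsilon,\epsilon]$ we have $\partial f(0)=[-\epsilon/3,\epsilon/3]$. The origin is then sharp, and the time average of $\E|\theta_k|$ is $O(\eta)$ for every fixed $\epsilon>0$.

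\subsection{Failure of the Approximation Through Examples}

The SDE driven by exact subgradients depends on $\eta$ and $B$ only through $\tau=\eta/B$. To rule out this SDE, and every other model that depends only on $\tau$, it suffices to compare two batch sizes. Write $\theta^B(\tau)$ for the iterate $\theta_{\lfloor T/\eta\rfloor}$ with batch size $B$ and learning rate $\eta=B\tau$.

\begin{Theorem}[Failure]\label{thm:fail}\leavevmode
\begin{enumerate}
\item[(a)] Take $\theta_0=0$, $T=1$ and the two convex losses
\[
f_\pm(u,v)=\max\{2v,-3v\}+\max\{v,u^2\}\pm10u,
\]
with ties resolved in favor of the first argument. There is $B_1$ such that no coupling makes $\tau^{-1/2}|\theta^1(\tau)-\theta^{B_1}(\tau)|$ tend to zero in probability as $\tau\to0$.
\item[(b)] Take one ReLU neuron with the loss $\log(1+e^{-y\ip\theta x_+})$, $\theta\in\R^2$, where the ReLU has derivative $0$ at $0$. Let the attack be $\ell_2$ with radius $\epsilon$, and let the labels be $-1,-1,+1$. There are $\varrho,p>0$ and batch sizes $B_0,B_1$ such that, with $T=8\varrho$ and for all small $\tau$,
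\[
\P\big(|\theta^{B_0}(\tau)|\le\varrho/20\big)\ge2p,\qquad\P\big(|\theta^{B_1}(\tau)|\le\varrho/10\big)\le p.
\]
This holds for all inputs near $(3,0),(-2,-1),(6,2)$, all $\theta_0$ near $(0,-\varrho)$, and all small $\epsilon\ge0$.
\end{enumerate}
\end{Theorem}

The losses in (a) satisfy Assumption \ref{ass:tame}. They have the form \eqref{eq:loss} with a polynomial $L$, since $2\max\{a,b\}=\max_{|\delta|\le1}(a+b+\delta(a-b))$. The flow rests at the origin, where the kinks $v=0$ and $v=u^2$ are tangent. So genericity cannot be dropped from Theorem \ref{thm:generic}, nor flatness from Theorem \ref{thm:flat}.

In (b) the weights slide along a kink into the origin, where the neuron either dies or goes on learning. The outcome is decided within boundedly many steps, too few for a central limit theorem to act. For $\epsilon=0$ the kinks are flat, so the restriction on concave kinks cannot be dropped from Theorem \ref{thm:flat} either. The example also shows that the linear scaling rule can fail for ReLU models however small the learning rate is.

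\section{Robust Portfolio Selection and Long Horizons}\label{sec:port}

The application in \cite{ggl} is the mean--CVaR portfolio problem of \cite{ek}, over a Wasserstein ball of radius $\epsilon$ with $\ell_1$ cost. Let $\xi_i$ be the observed returns, $\phi$ the portfolio, $\alpha$ the CVaR level and $\vartheta$ the risk aversion. Solving the inner maximization and eliminating the dual multiplier \cite{ek} gives the losses
\[
f_i(\phi,\beta)=\epsilon\Big(1+\frac\vartheta\alpha\Big)\|\phi\|_\infty-\ip\phi{\xi_i}+\vartheta\beta+\frac\vartheta\alpha\big(-\ip\phi{\xi_i}-\beta\big)_+ .
\]
Each is a maximum of finitely many affine functions, and remains so if the simplex constraint on $\phi$ is imposed by an exact $\ell_1$ penalty. Adversarial training of a linear classifier with the hinge loss and an $\ell_\infty$ attack has the same structure. For such losses the error grows only logarithmically in time.

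\begin{Theorem}[Long horizons]\label{thm:poly}
Suppose that each $f_i$ is a maximum of finitely many affine functions. There is $C$, depending only on the $f_i$ and $B$, such that for all $\theta_0$, $T\ge1$ and $\eta\le1/2$, some coupling satisfies
\[
\P\Big(\max_{k\le T/\eta}|\theta_k-\Theta_{k\eta}|>C\eta\log(T/\eta)\Big)\le\eta/T.
\]
\end{Theorem}

In particular, the error remains $o(\sqrt\eta)$ for $\exp(o(\eta^{-1/2}))$ steps.

\section{Proofs of Key Results}\label{sec:proof}

\paragraph{Proof of Lemma \ref{lem:generic}}
Here $f$ denotes the loss without $h$. Fix a stratum $M$ that is not open. For $z\in M$ put
\[
v_h(z)=-\nabla_M(f+h)(z),\qquad\nu_h(z)=-P_z^\perp\nabla h(z),\qquad K(z)=P_z^\perp\partial f(z).
\]
At almost every time at which a solution lies in $M$, its velocity is tangent to $M$. By \eqref{eq:verdier} with $y=z$, the velocity is then $v_h(z)$, and $\nu_h(z)\in K(z)$. If $z$ is not sharp, $(z,\nu_h(z))$ therefore lies in
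\[
\mathcal B=\{(z,\nu):z\in M,\ \nu\text{ is a boundary point of }K(z)\text{ in the normal space}\}.
\]
The set $\mathcal B$ is definable, and its fibers over $M$ have dimension less than the codimension of $M$. Partition it into finitely many $C^{d+1}$ manifolds on which the projection to $M$ has constant rank \cite{vdd}. No tangent space of these manifolds contains all the $\nu$-directions. Hence $\mathcal B$ is covered by countably many sets $\{\Gamma=0\}$, where $\Gamma$ is a $C^{d+1}$ function on an open subset of the normal bundle and $\nabla_\nu\Gamma\ne0$.

Fix one such $\Gamma$, and define $\gamma_0(z)=\Gamma(z,\nu_h(z))$ and $\gamma_{j+1}=\ip{\nabla_M\gamma_j}{v_h}$. Suppose that a solution spends positive time in $\{z\in M:\gamma_0(z)=0\}$. Differentiating $d$ times at non-isolated points of this set of times, we find $z\in M$ with
\begin{equation}\label{eq:jets}
\gamma_0(z)=\dots=\gamma_d(z)=0.
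\end{equation}
It remains to show that \eqref{eq:jets} has no solution for almost every $h$. The $\gamma_j$ are $C^1$ in $(z,h)$, and they depend on $h$ only through its derivatives of order at most $d+1$ at $z$.

First consider pairs $(z,h)$ with $v_h(z)\ne0$. Let $\ell(y)=\ip{v_h(z)}{y-z}$. Choose a $C^{d+3}$ function $\chi$ that vanishes on $M$ near $z$ and has $\ip{\nabla_\nu\Gamma}{\nabla\chi(z)}\ne0$. For $0\le j\le d$, vary $h$ in the direction of the Taylor polynomial of degree $d+1$ of $\ell^j\chi$ at $z$. The effect on \eqref{eq:jets} is that of $\ell^j\chi$ itself. It leaves $v_h$ unchanged, and the first variation of $\gamma_0$ is $\ell^j$ times a function that does not vanish at $z$. Thus the first variation of $\gamma_k(z)$ is zero for $k<j$ and nonzero for $k=j$. So \eqref{eq:jets} defines a $C^1$ manifold of pairs $(z,h)$ of codimension $d+1>\dim M$. Its projection to the space of polynomials is a null set.

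Next consider pairs with $v_h(z)=0$. The $\dim M+1$ equations $v_h(z)=0$, $\gamma_0(z)=0$ have full rank in the linear coefficients of $h$. The same dimension count applies. \ep

\paragraph{A preliminary estimate}
Suppose that the $f_i$ are Lipschitz and weakly convex with constant $\Lambda$. Call an adapted sequence $X_k$ \emph{admissible} if $\E[|X_{k+1}-X_k|^q\mid\Fc_k]\le C_q\eta^q$ for all $q\ge1$, and $b_k=-\eta^{-1}\E[X_{k+1}-X_k\mid\Fc_k]$ satisfies
\begin{equation}\label{eq:adm}
f(z)\ge f(X_k)+\ip{b_k}{z-X_k}-\Lambda|z-X_k|^2-C\eta\qquad\text{for all }z.
\end{equation}
An element of $\partial_\zeta f_i(X_k)$ satisfies the corresponding inequality for $f_i$, with $C(\zeta+\zeta^2)$ in place of $C\eta$. By averaging, the algorithm, the SDE and the flow are all admissible when observed at the times $k\eta$.

Let $D_k$ be the difference of two sequences that are admissible for the same filtration. Adding their inequalities \eqref{eq:adm} gives $\ip{b_k-b_k'}{D_k}\ge-2\Lambda|D_k|^2-C\eta$. Hence
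\begin{equation}\label{eq:one}
\E[|D_{k+1}|^2\mid\Fc_k]\le(1+4\Lambda\eta)|D_k|^2+C\eta^2.
\end{equation}
For integers $q\ge2$, Taylor's formula likewise gives
\[
\E[|D_{k+1}|^{2q}\mid\Fc_k]\le(1+C\eta)|D_k|^{2q}+C\eta^2|D_k|^{2q-2}+C\eta^{2q}.
\]
We also use the following consequence of optional stopping. If $Y_j,Z_j\ge0$ are adapted and $\E[Y_{j+1}\mid\Fc_j]\le Y_j+Z_j$, then
\begin{equation}\label{eq:max}
\lambda\,\P\big(\max_jY_j\ge\lambda\big)\le\E Y_0+\sum_j\E Z_j.
\end{equation}
If $D_0=0$ and $k\eta\le T$, induction on $q$ and \eqref{eq:max} yield
\begin{equation}\label{eq:crude}
\E|D_k|^{2q}\le C(k\eta^2)^q,\qquad\P\big(\max_{j\le k}|D_j|\ge\lambda\big)\le C(k\eta^2)^q\lambda^{-2q}.
\end{equation}

\paragraph{Proof of Lemma \ref{lem:window}}
\emph{Linear growth away from $M$.} Put $z_0=\tb(t_0)$. By sharpness and weak convexity there is $c>0$ such that $f(z_0+r\nu)-f(z_0)\ge3cr-\Lambda r^2/2$ for all $r\ge0$ and all unit normals $\nu$ at $z_0$.

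Write a nearby point as $y=\pi(y)+r\nu$, with $\nu$ a unit normal at $\pi(y)$. Join $z_0$ to $\pi(y)$ by a curve $z(u)$ in $M$ of length $O(|y-z_0|)$. Extend $\nu$ to a unit normal field along it with $|\dot\nu|\le C|\dot z|$. By \eqref{eq:verdier}, the derivative of $f(z(u)+r\nu(u))-f(z(u))$ is $O(r|\dot z|)$ almost everywhere. So on a small neighborhood $\Uc$ of $z_0$,
\begin{equation}\label{eq:growth}
f(y)-f(\pi(y))-\Lambda\dist(y,M)^2\ge c\dist(y,M).
\end{equation}
The gradient of $\dist(y,M)^2$ is $2(y-\pi(y))$. By \eqref{eq:growth} and weak convexity, the distance to $M$ does not increase along the flow in $\Uc$. Choose $t_1$ so that $\tb$ stays in $\Uc$, and hence in $M$, on $[t_0,t_1]$.

By \eqref{eq:crude}, $U_k=O(\sqrt\eta)$ in every $L^q$, and $X$ leaves $\Uc$ between steps $m$ and $n$ with probability $O(\eta^q)$ for every $q$. We extend $\pi$, $\dist(\cdot,M)^2$ and $\nabla_Mf_i\circ\pi$ from $\Uc$ with bounded $C^2$ norms. The exit event then makes a negligible contribution to all the estimates below.

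\emph{Normal component.} Put $d_k=\dist(X_k,M)\le|U_k|$. Apply \eqref{eq:adm} with $z=\pi(X_k)$ and use \eqref{eq:growth}. This gives
\begin{equation}\label{eq:dist}
\E d_{k+1}^2\le\E d_k^2-2c\eta\,\E d_k+C\eta^2.
\end{equation}
Summing proves \eqref{eq:pin}. Consequently some $k$ among the last $\lceil\eta^{-3/4}\rceil$ steps has $\E d_k=O(\eta^{3/4})$. For this $k$, $\E d_k^2\le(\E d_k\,\E d_k^3)^{1/2}=O(\eta^{9/8})$. Then \eqref{eq:dist} gives $\E d_n^2=O(\eta^{9/8})=o(\eta)$.

\emph{Tangential component.} Put $z_k=\pi(X_k)$. The derivative of $\pi$ at $X_k$ is $P_{z_k}+O(d_k)$. By \eqref{eq:verdier}, it maps each element of $\partial_\zeta f_i(X_k)$ to $\nabla_Mf_i(z_k)+O(d_k+\zeta)$. The subgradients used during step $k$ are of this form, with $\zeta=O(\eta)$ in every $L^q$. Taylor's formula therefore gives
\[
z_{k+1}=z_k-\eta\nabla_Mf(z_k)-\sum_i\omega^i_k\nabla_Mf_i(\tb(k\eta))+e_k+e_k'.
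\]
Here $|e_k|\le C\eta d_k+O(\eta^2)$, with the last term bounded in every $L^q$. The $e'_k$ are martingale differences of size $O(\eta^{3/2})$ in $L^2$, so their sums with bounded deterministic coefficients are $O(\eta)$. The sum $\sum_k|e_k|$ is $O(\eta)$ in $L^1$ and $O(\sqrt\eta)$ in $L^3$, hence $o(\sqrt\eta)$ in $L^2$.

Linearize this recursion around $\tb$, which solves $d\tb/dt=-\nabla_Mf(\tb)$. The total cost is $O(\eta)$ in $L^2$. Finally, $z_m-\tb(m\eta)=P_{\tb(s)}U_m+O(\eta)$ and $X_n-z_n=o(\sqrt\eta)$ in $L^2$. This proves \eqref{eq:expand}.

The same argument applies, with $\omega=0$, to the flow started from $\tb(m\eta)+\sqrt\eta\,e$ for a unit vector $e$. That flow ends within $e^{\Lambda(n-m)\eta}\sqrt\eta$ of $\tb(n\eta)$. Letting $\eta\to0$ gives the bound on the operator norm. \ep

\paragraph{Proof of Theorem \ref{thm:generic}}
The union of the intervals $(t_0,t_1)$ from Lemma \ref{lem:window} contains all but countably many sharp times. So for $\gamma\in(0,1)$ we can choose finitely many disjoint closed \emph{windows}, each of length at most $\gamma$ and contained in one such interval, whose complement in $[0,T]$ has measure at most $\gamma$.

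Fix a window. After division by $\sqrt\eta$, the double sums in \eqref{eq:expand} for the two processes converge, in law and in second moment, to the same Gaussian vector. They can therefore be coupled within $o(\sqrt\eta)$ in $L^2$. Realize this coupling by drawing the batches of the window as a function of its Brownian increments and of independent randomness. Outside the windows, draw the batches independently of everything else. The batches then have the correct joint law.

Put $D_k=\theta_k-\Theta_{k\eta}$. Across a window $[s,t]$, Lemma \ref{lem:window} gives $|D_n|^2\le e^{2\Lambda(t-s)}|D_m|^2+o(\eta)$, with the error in $L^1$. Outside the windows both processes are admissible for their joint filtration, so \eqref{eq:one} holds. Apply \eqref{eq:max} to $e^{-4\Lambda k\eta}|D_k|^2$, treating each window as a single step. The probability that $|D_k|\ge\lambda\sqrt\eta$ at some step that is not interior to a window is at most $C\gamma\lambda^{-2}+o(1)$.

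Inside a window $[s,t]$, compare each process with the flow restarted from its own position at step $m$. By \eqref{eq:crude} with $q=2$, it deviates by more than $\lambda\sqrt\eta$ with probability at most $C(t-s+\eta)^2\lambda^{-4}$. The two restarted flows stay within $C|D_m|$ of each other. Summing over the windows,
\[
\limsup_{\eta\to0}\P\Big(\max_{k\le T/\eta}|D_k|\ge C\lambda\sqrt\eta\Big)\le C\gamma(\lambda^{-2}+\lambda^{-4}),
\]
where $C$ does not depend on the windows. Take $\lambda=\gamma^{1/8}$ and let $\gamma\to0$ slowly enough with $\eta$. The last assertion follows from Lemma \ref{lem:generic}. \ep

\paragraph{Proof of Lemma \ref{lem:norm}}
The bounds on $V$ follow from the choice $S=\emptyset$ and from $b_r\le1$. Let $S$ attain the maximum, and put $r=r(S)$ and $q=Q_SD$. Suppose that $\ip qm<0$. Then $m$ is not in the span of $S$. Comparing $S$ with $S\cup\{m\}$ gives
\[
(1+b_{r+1})\Big(|q|^2-\frac{\ip qm^2}{|Q_Sm|^2}\Big)\le(1+b_r)|q|^2,\qquad\text{so}\qquad\ip qm^2\ge\frac{s^2b_{r+1}}4|q|^2.
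\]
Comparing $S$ with $\emptyset$ gives $|D-q|^2\le b_r|q|^2\le\frac14\ip qm^2$. Since $|q|\ge|D|/\sqrt2$, we conclude that $\ip Dm\le\frac12\ip qm\le-\frac16s\sqrt{b_1}|D|$. \ep

\paragraph{Proof of Lemma \ref{lem:stable}}
Put $D=y-y'$. For small $\kappa$, divide $[0,T]$ into finitely many intervals, on each of which both solutions remain in a small neighborhood of one regular point. It suffices to show that $|D(t)|\le C(|D(s)|+\rho)$ for $s<t$ in one such interval.

Consider case 1 of Definition \ref{def:flat}, and let $\tilde f=f_i\circ\Psi^{-1}$, which is also weakly convex. Take a segment from $\zeta'$ to $\zeta$ whose endpoints lie in open cells and which crosses the hyperplanes one at a time. Since $\tilde f$ is continuous, its gradient jumps by a multiple of $n_l$ across $n_l^\perp$. By weak convexity, its derivative along the segment can only jump upwards. Hence
\[
\nabla\tilde f(\zeta)-\nabla\tilde f(\zeta')=\sum_lc_ln_l+O(|\zeta-\zeta'|),\qquad|c_l|\le C,\quad c_l\ip{n_l}{\zeta-\zeta'}\ge0.
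\]
Return to the original coordinates, and pass to limits and convex combinations. With $\Mc(y)=\{\pm\nabla\psi_l(y)/|\nabla\psi_l(y)|\}$, we obtain for almost every $t$
\begin{equation}\label{eq:cone}
\dot D=-\sum_{m\in\Mc(y)}c_m\,m+O(|D|+\rho),
\end{equation}
where $c_m\ge0$, and $c_m>0$ only if $\ip Dm\ge-C(\rho+|D|^2)$.

The derivative of $\Psi$ is invertible, so every subfamily of $\Mc(y)$ has constant rank. Thus the projections $Q_S(y)$ are Lipschitz in $y$, and Lemma \ref{lem:norm} applies with constants independent of $y$. Let $V_y$ be the resulting function. At almost every time, $V_{y(t)}(D(t))$ has the same derivative as one of the terms that attain the maximum.

If $C_1$ is large and $\kappa$ is small, then for $C_1\rho<|D|\le2\kappa$ every $m$ with $c_m>0$ satisfies the condition of Lemma \ref{lem:norm}. The sum in \eqref{eq:cone} then makes a nonpositive contribution, and
\[
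\frac d{dt}V_y(D)\le CV_y(D).
\]
Gronwall's inequality proves the claim.

In case 2, this argument applies while $\psi_l(y)$ and $\psi_l(y')$ are both below $-C\rho$ or both above $C\rho$. The map $F$ has convex values, and the $\partial f_i$ are upper semicontinuous. So after a change of sign, $\psi_l$ increases along both solutions at a rate bounded below. The remaining times thus form an interval of length $O(|D|+\rho)$, with $D$ evaluated at its start. On this interval $D$ has bounded speed. \ep

\paragraph{Proof of Theorem \ref{thm:flat}}
Let $\rho=\eta\lceil C_0\log(1/\eta)\rceil$ and $t_m=m\rho$. All estimates below hold outside an event of probability $O(\eta^2)$ if $C_0$ is large. We use them up to a bounded number of blocks beyond $T$.

\emph{Localization and coupling.} Lemma \ref{lem:stable} with $\rho=0$ shows that $\tb$ is the only solution of \eqref{eq:flow}. The martingale parts of both processes stay below $\eta^{1/4}$. By the Arzel\`a--Ascoli theorem and upper semicontinuity, any sequence of such paths with $\eta\to0$ has a subsequence that converges to a solution of \eqref{eq:flow}. So for small $\eta$ both processes stay within any prescribed distance of $\tb$.

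We use the multidimensional Koml\'os--Major--Tusn\'ady theorem \cite{zaitsev}. It states that $n\ge2$ i.i.d.\ bounded centered random vectors can be coupled with i.i.d.\ centered Gaussian vectors of the same covariance, so that the largest difference of partial sums exceeds $C\log n+x$ with probability at most $e^{-x/C}$. Here $C$ depends only on their law. Apply it to the vectors $\omega_k/\eta$. Then for all $i$ and $k$, the total weight that the algorithm gives to sample $i$ in its first $k$ steps is within $\rho$ of $A^i_{k\eta}$. By the exponential martingale inequality, both processes move by $O(\rho)$ in each block, and
\begin{equation}\label{eq:clock}
|A^i_{t_{m+1}}-A^i_{t_m}-\rho/N|\le\kappa\rho.
\end{equation}

\emph{Positive weights.} Let $Y_m$ be the position of either process at time $t_m$. We claim that there are $\mu^i_l\ge0$ and $g^i_l\in\partial_{C\rho}f_i(Y_l)$ such that, uniformly in $m$,
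\begin{equation}\label{eq:rep}
Y_m=\theta_0-\sum_{l<m}\sum_i\mu^i_lg^i_l+O(\rho),\qquad\sum_{l<m}\mu^i_l=A^i_{t_m}+O(\rho).
\end{equation}
For the algorithm, this follows by grouping the steps of each block.

Now consider the SDE. Cover the trajectory of $\tb$ by finitely many charts and list their cells. This gives finitely many compact sets $E_a$ and functions $\varphi_{ia}$ with bounded Lipschitz gradients, such that near the trajectory
\[
\partial f_i(\theta)=\conv\{\nabla\varphi_{ia}(\theta):\theta\in E_a\}.
\]
By measurable selection, for $t\in[t_l,t_{l+1})$,
\[
G^i_t=\sum_a\lambda^{ia}_t\nabla\varphi_{ia}(Y_l)+O(\eta+|\Theta_t-Y_l|).
\]
Here $(\lambda^{ia}_t)_a$ is a progressively measurable probability vector, and $\lambda^{ia}_t>0$ only if $\dist(\Theta_t,E_a)\le\eta$. (Once $\Theta$ leaves the neighborhood, define it arbitrarily.) The integral of the remainder against $dA^i$ is $O(\rho)$, by stopping and the exponential martingale inequality. With $K^{ia}_m=\int_0^{t_m}\lambda^{ia}\,dA^i$, we get
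\begin{equation}\label{eq:signed}
Y_m=\theta_0-\sum_{l<m}\sum_{i,a}(K^{ia}_{l+1}-K^{ia}_l)\nabla\varphi_{ia}(Y_l)+O(\rho).
\end{equation}

The sequences $K^{ia}$ are almost nondecreasing. Indeed, $\int\lambda^{ia}dA^i$ has drift $\lambda^{ia}/N$, and its quadratic variation grows at rate at most $\eta\lambda^{ia}/N$. So $\exp(-2K^{ia}_m/\eta)$ is a supermartingale, and
\[
\P(K^{ia}_m<K^{ia}_l-\rho)\le e^{-2\rho/\eta}\qquad\text{for }l<m.
\]
By a union bound, $K^{ia}_m$ stays within $\rho$ of its running maximum $\bar K^{ia}_m$. Since $\sum_l|Y_{l+1}-Y_l|=O(1)$, summation by parts shows that replacing $K$ by $\bar K$ in \eqref{eq:signed} costs $O(\rho)$.

If $\bar K^{ia}$ increases in block $l$, then so does $K^{ia}$, and hence $\dist(Y_l,E_a)=O(\rho)$. Evaluate $\nabla\varphi_{ia}$ at a nearest point of $E_a$ in place of $Y_l$. This costs $O(\rho)$ in total and produces an element of $\partial_{C\rho}f_i(Y_l)$. Since $\sum_aK^{ia}_m=A^i_{t_m}$, the claim follows with $\mu^i_l=\sum_a(\bar K^{ia}_{l+1}-\bar K^{ia}_l)$.

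\emph{Common weights.} Let $\bar A^i$ be the piecewise linear interpolation of $A^i$ at the times $t_m$, and let $a_i$ be its slope. By \eqref{eq:clock}, $|a_i-1/N|\le\kappa$. For either process, define $\hat g^i(u)=g^i_l$ for $\sum_{j<l}\mu^i_j\le u<\sum_{j\le l}\mu^i_j$, and
\[
y(t)=\theta_0-\sum_i\int_0^{\bar A^i(t)}\hat g^i(u)\,du.
\]
By \eqref{eq:rep}, $y$ stays within $O(\rho)$ of that process. Since $a_i\ge1/(2N)$, the index $l$ that corresponds to $u=\bar A^i(t)$ satisfies $|t_l-t|=O(\rho)$. Hence $y$ solves \eqref{eq:incl} with $C\rho$ in place of $\rho$. The weights $a_i$ are the same for the two processes, so Lemma \ref{lem:stable} completes the proof. \ep

\paragraph{Proof of Theorem \ref{thm:fail}(a)}
Call step $k$ \emph{free} if $v_k\ge u_k^2$. In units of $\eta$, $v_k$ changes by $+3$ if $v_k<0$, by $-3$ at a free step, and by $-2$ otherwise. Thus $v_k/\eta\in\{-3,\dots,2\}$, and every free step has $u_k^2\le2\eta$. While $u_k^2\le\eta$, one of any four consecutive steps is free, because the longest possible wait is $-3\to0\to-2\to1$.

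Put $Z_k=u_k/(10\sqrt\tau)$. Then
\[
Z_{k+1}=(1-2\eta\mathbf 1_{\{k\text{ not free}\}})Z_k+\sqrt\eta\,\xi_k,
\]
where $\xi_k$ is a normalized sum of $B$ independent signs. Hence $\E Z_k^4\le3$ for $k\eta\le1$, and $m_k=\E Z_k^2$ satisfies
\[
m_{k+1}=m_k-4\eta(1-\eta)\,\E[Z_k^2;\,k\text{ not free}]+\eta.
\]
If $B=1$, free steps have $Z_k^2\le0.02$. So the expectation is at least $m_k-0.02$, which gives $m_k\le0.27+o(1)$ for all $k$.

For general $B$, the event $Z_k^2\le B/200$ means that $u_k^2\le\eta/2$. For small $\eta$, one of the steps $k,\dots,k+3$ is then free. During these steps $Z$ changes by $o(1)$. Also $\E[Z_k^2;Z_k^2>B/200]\le600/B$. Therefore
\[
m_{k+4}\ge m_k+4\eta\big(1-3m_k-600/B-o(1)\big).
\]
At time one, the second moment is at least $\frac13(1-e^{-3})(1-600/B)-o(1)$, which exceeds $0.31$ for large $B$. The fourth moments are bounded, so a coupling with vanishing difference would force the two second moments to agree in the limit. \ep

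\paragraph{Proof of Theorem \ref{thm:fail}(b)}
The attacked pre-activation of sample $i$ is $q_i(\theta)=\ip\theta{x_i}-y_i\epsilon|\theta|$. The sample is \emph{active} if $q_i>0$, and otherwise contributes no gradient. Put $u=q_1/3$, $s=-q_2$ and $r=q_3/2$, and let $v$ be the second coordinate of $\theta$. For the unperturbed data and $\epsilon=0$, we have $\theta=(u,v)$, $s=2u+v$ and $r=3u+v$.

Up to time $T$ we have $|\theta|=O(\varrho)$, so the logistic derivative is close to $1/2$ in absolute value. Measure lengths in units of $\eta/6$. An active sample that makes up a fraction $\alpha$ of the batch then contributes $3\alpha$ times the following increments.
\[
\begin{array}{c|c|rrrr}
\text{sample}&\text{active if}&u&v&s&r\\\hline
1&u>0&-3&0&-6&-9\\
2&s<0&2&1&5&7\\
3&r>0&6&2&14&20
\end{array}
\]
Fix $\varrho$, the range of $\epsilon$ and the neighborhoods so small that these entries are accurate to $10^{-3}$, and the linear relations above are accurate to $10^{-3}|\theta|$. We also require that $|u|\le-v/8$ initially, and that $v$ starts within one percent of $-6\varrho/\eta$. Let $R$ be a large integer.

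\emph{Approach to the origin.} In the cone $\Kc=\{|u|\le-v/4,\ v<0\}$, sample 2 is active and sample 3 is not. The mean increment of $(u,v)$ is about $(-1,1)$ if $u>0$, and about $(2,1)$ otherwise. Let $k_0$ be the first step at which $v\ge-R$ or $\theta\notin\Kc$.

For a small constant $\lambda>0$, put $Y=e^{\lambda(|u|+v/4)}$ and $Z=e^{\lambda v/4}$. Before $k_0$, the mean increment of $Y$ is nonpositive if $|u|>10$, and at most $CZ$ otherwise. The mean increment of $Z$ is at least $cZ$. So $Y-C'Z$ is a supermartingale up to $k_0$, for some constant $C'$. Leaving $\Kc$ forces $Y\ge1$, and therefore
\begin{equation}\label{eq:approach}
\P(\theta_{k_0}\in\Kc,\ k_0\eta\le7\varrho)\ge1-Ce^{-\lambda R/4}-o(1).
\end{equation}
The bound on $k_0$ comes from Azuma's inequality for $v$. The constants do not depend on $B$.

\emph{The neuron can die.} Fix $R$ so that the probability in \eqref{eq:approach} is at least $1/2$, and take $B_0$ large. Starting from $\theta_{k_0}\in\Kc$, consider the following sequence of batches.
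\begin{enumerate}
\item Use one copy each of samples 1 and 2, and fill the batch with the inactive sample 3. Each step is about $3/B_0$ times $(-1,1)$ or $(2,1)$. These steps bring $|u|$ to $O(1/B_0)$ and keep it there, with $u>0$ at least every other step, while $v$ increases. Continue until $u>0$ and $|\theta|\le1/5$. Up to this point the path stays in $\Kc$.
\item Use one batch that contains only sample 1. This moves $(u,v)$ to within $1/4$ of $(-9,0)$.
\item Use one copy of sample 2, and fill the batch with the now inactive sample 1. Continue until $s\ge0$. The path runs in the direction $(2,1)$ and ends within $1/2$ of $(-9/5,18/5)$, with $s=O(1/B_0)$. There $u<0$ and $r\approx s+u<0$.
\end{enumerate}
All three samples are now inactive, so the iterate never moves again. In the original units it is within $O(\eta)$ of the origin. The number of prescribed batches is bounded independently of $\eta$, and each has probability at least $3^{-B_0}$. This proves the first inequality for some $p>0$.

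\emph{With large batches it survives.} Call a batch \emph{balanced} if its three frequencies are within $10^{-4}$ of $1/3$. Suppose that $\theta_{k_0}\in\Kc$ and that the next $3R$ batches are balanced. If $u\le0$ at first, then $u$ increases by at least $1.9$ per step and becomes positive while $v$ is still negative. From then on, as long as $r\le0$, only two cases occur.
\begin{itemize}
\item If $u>0$, then $s<0$, so samples 1 and 2 are active. The step decreases $s$ and leaves $u\ge-1.1$.
\item If $-1.1\le u\le0$ and $s<0$, then only sample 2 is active. The step makes $u$ positive.
\end{itemize}
Each of these steps raises $v$ by at least $0.9$. Since $u\ge-1.1$, we reach $r>0$ within $2R$ steps. While $r>0$, every balanced batch raises $r$ by at least $10$. So $r\ge R$ after $3R$ steps.

From then on, while $r>0$, the increments of $r$ are bounded and have conditional mean at least $10$. With probability at least $1-e^{-cR}$, we therefore have $r\ge R/2+5j$ after $j$ further steps, for all $j$ up to time $T$. At least $\varrho/(2\eta)$ steps remain. In the original units this gives $r\ge5\varrho/12$, and so $|\theta|>\varrho/10$, at time $T$.

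Choose $R$ so that this event and the event in \eqref{eq:approach} fail with total probability at most $p/2$ for small $\eta$. Then choose $B_1$ so that $3R$ given batches are all balanced with probability at least $1-p/2$. \ep

\paragraph{Proof of Theorem \ref{thm:poly}}
The $f_i$ are affine on the cells of one finite arrangement of affine hyperplanes. So no localization is needed, and $\Mc$ does not depend on the point. In \eqref{eq:cone}, the remainder and the term $|D|^2$ vanish. Hence $V(D)$ is nonincreasing whenever $|D|>C_1\rho$. Lemma \ref{lem:stable} therefore holds on all of $\R^d$ and for all $\rho\ge0$, with a constant independent of $T$.

Repeat the proof of Theorem \ref{thm:flat} with $\rho=\eta\lceil C_0\log(T/\eta)\rceil$. For large $C_0$, the union bounds cost at most $\eta/T$. The gradients $\nabla\varphi_{ia}$ are constant. So the expansion of $G^i_t$ has no remainder, the summation by parts leaves only its boundary term, and moving the evaluation points costs nothing. These were the only errors that grew with $T$. \ep

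\end{document}
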